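# Inverse Reinforcement Learning Beyond Shaping: One Run of a Gradient-based Learner Reveals the Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Inverse Reinforcement Learning usually determines a reward only up to potential-based shaping. The ambiguity remains for an observer who knows every parameter of a learner following the exact policy gradient. In this paper we show that it disappears when the learner estimates the gradient from her own trajectories. In every finite-horizon MDP with unique optimal actions, the states and actions of a single run of softmax REINFORCE almost surely determine the mean reward of every reachable pair, up to one positive factor, the learning rate. The observer sees one trajectory per update and knows neither the dynamics, the initialization nor the law of the reward noise. We then allow arbitrary baselines, and show that random transitions still reveal the shaping potential at the sharp rate $N^{-1/4+o(1)}$ in the number $N$ of observed mistakes. Finally, we extend this estimator to log-linear policies.

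## 1 Introduction

The purpose of Inverse Reinforcement Learning (IRL) is to explain behavior by a reward that remains valid when the environment changes. An expert cannot supply such a reward. Rewards that differ by potential-based shaping [15] produce the same expert, although they may prescribe different behavior under other dynamics. The usual remedies are a second environment [5, 20] or prior restrictions on the reward [8, 24].

The Learning from a Learner (LfL) setting [12] replaces the expert with an agent who is still improving. Ramponi, Drappo and Restelli [17] model her as following the policy gradient, and regress her parameter updates on the Jacobian of the feature expectations. However, their guarantees need many trajectories per update and a Jacobian of full rank. Every shaping term lies in the kernel of that Jacobian, so the original ambiguity is still present.

In this paper we use the fact that a real learner does not know the gradient. She reacts to the returns that she happens to receive. Shaping leaves her mean update unchanged, but it changes the fluctuations. We prove that these fluctuations can be read from the times at which she takes suboptimal actions, and that they determine the reward itself.

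Section 3 defines the setting and Section 4 gives the identification theorem. Section 5 treats arbitrary baselines, rates and log-linear policies. Section 6 gives lower bounds. All proofs are in Appendix A.

## 2 Preliminaries

A **Markov Decision Process** has a finite state space split into layers $\mathcal S_1,\dots,\mathcal S_H$, an initial distribution on $\mathcal S_1$, and $K\ge2$ actions. A pair $(s,a)$ yields a bounded random reward with mean $r(s,a)$ and, independently, a state of the next layer drawn from $P(\cdot|s,a)$. We write $Pf(s,a)=\sum_xP(x|s,a)f(x)$, with $Pf=0$ on the last layer. The value functions $V^\pi,Q^\pi,V^*,Q^*$ are defined as usual.

We assume that every state is reachable under some policy and has a unique optimal action $a^*(s)$. The optimal policy $\pi^*$ need not visit every state. A pair with $a\ne a^*(s)$ is a **mistake**. The random return obtained by playing $(s,a)$ and then following $\pi^*$ is $G^*(s,a)$.

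The **shaping** of $r$ by a potential $\Phi$ is $r_\Phi=r+P\Phi-\Phi$.

## 3 Inverse Reinforcement Learning from a single run

The *learner* runs REINFORCE [25] with returns-to-go, also known as G(PO)MDP, and any constant learning rate $\eta>0$. She starts from $\theta_1=0$ and plays episode $t$ with
$$\pi_t(\cdot|s)=\operatorname{softmax}\big(\theta_t(s,\cdot)+\zeta_t(s,\cdot)\big).$$
For each pair $(s_h,a_h)$ of the episode, with return-to-go $G_h$, she updates
$$\theta_{t+1}(s_h,\cdot)=\theta_t(s_h,\cdot)+g_t(s_h)\big(\mathbf e_{a_h}-\pi_t(\cdot|s_h)\big),\qquad g_t(s_h)=\eta\big(G_h-b_t(s_h)\big).\tag{1}$$
The *baseline* $b_t$ and the *offset* $\zeta_t$ are uniformly bounded. They may depend in any way on the history before episode $t$.

**Remark 3.1.** The offset covers arbitrary initializations, minibatches of fixed size, bounded delays and heavy-ball momentum. In each case the parameters in use stay within bounded distance of the running sum (1), where $\eta$ is the effective step size.

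The *observer* sees the states and actions of the training episodes. She sees no reward and does not know $P,\eta,b_t$ or $\zeta_t$. In Section 4 only, she knows some $B\ge2$ with $|g_t|\le B$.

Multiplying rewards and baselines by $c>0$ and dividing $\eta$ by $c$ leaves the run unchanged. The best possible target is therefore $\eta r$. Define the scaled gaps $\Delta(s,a)=\eta(V^*(s)-Q^*(s,a))$. For $v=\eta(V^*-\Phi)$, the Bellman equation gives
$$v(s)-\Delta(s,a)-Pv(s,a)=\eta\,r_\Phi(s,a).\tag{2}$$
Thus the gaps determine the reward up to shaping, and going further means recovering $V^*$.

## 4 Learning from the timing of mistakes

### 4.1 Recovering the learner's parameters

Behavioral cloning is not available with one trajectory per policy. The following lemma replaces it, because it shows that counting visits locates the hidden parameters.

**Lemma 4.1.** *Almost surely, every pair is played infinitely often and $\pi_t\to\pi^*$. Fix a mistake $(s,a)$. Just before the $n$-th visit to $s$, let $y_n=-\theta(s,a)$ and let $N_n$ be the number of plays of $(s,a)$. Then, almost surely,*
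$$\max_{m\le n}y_m=\frac{\log n}{K}+o(\log\log n),\qquad y_n=\frac{\log n}{K}+O(\log\log n),\qquad N_n\sim\frac{\log n}{K\Delta(s,a)}.$$
*After $n$ visits, the policy gives probability $n^{-1+o(1)}$ to the mistakes at $s$.*

### 4.2 Recovering the reward

The frequency of a mistake reveals its gap. The value of the state is revealed by how its plays cluster. For $J$ a power of two, let $C_j$ count the plays of $(s,a)$ at the visits to $s$ with index in $[J^{Kj},J^{K(j+1)})$. Define
$$\widehat\psi_J(\mu)=\frac1{\log J}\log\Big(\frac1J\sum_{j=J}^{2J-1}e^{\mu C_j}\Big).\tag{3}$$
For a law $\nu$ on $[-B,B]$, write $M_\nu(\lambda)=\int e^{\lambda g}\,\nu(dg)$.

> **Algorithm 1**
>
> 1. Estimate $P$ by frequencies and $a^*(s)$ by the most frequent action. From the visit counts, set $\widehat\Delta(s,a)=\log N(s)/(K\,N(s,a))$ for mistakes and $\widehat\Delta=0$ otherwise.
> 2. For each mistake, compute (3) with the largest $J$ whose windows are complete. Choose $\hat v\in[-B,B]$ and a law $\hat\nu$ on $[-B,B]$ that minimize
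> $$\sum_{i\in\mathbb N:\ i\ge100B^2/\widehat\Delta^2}2^{-i}\min\Big\{1,\big|e^{1/i}M_{\hat\nu}\big(\widehat\psi_J(1/i)\big)-1-\hat v\,\widehat\psi_J(1/i)\big|\Big\}.$$
> 3. Take $\hat v(s)$ from any one mistake at $s$. Return $\hat r=\hat v-\widehat\Delta-\widehat P\hat v$.

**Theorem 4.2 (exact identification).** *If the learner uses no baseline, then almost surely*
$$\hat r(s,a)\longrightarrow\eta\,r(s,a)\qquad\text{for every pair }(s,a).$$
*More generally, suppose that $b_t$ converges almost surely to a deterministic function $b$. Then $\hat r\to\eta r_b$ almost surely. Moreover, for every mistake, $\hat\nu$ almost surely converges weakly to the law of $\eta(G^*(s,a)-b(s))$.*

Without a baseline, not even an additive constant is left undetermined. The theorem covers deterministic environments and states that an expert never visits. A state-independent limit $b$ only shifts the last layer by a constant.

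**Remark 4.3.** Let $v=\eta(V^*(s)-b(s))$ and let $\nu$ be the law in the theorem. The proof shows that (3) determines the ratio $M_\nu(\lambda)/(1+v\lambda)$. Since rewards are bounded, the numerator is entire and positive on the real line. The value $v$ can therefore be read from the pole, whatever the noise law is.

## 5 Learning from a learner with an arbitrary baseline

By Theorem 4.2, a baseline acts on the mistake counts like a shaping potential, so a good critic might seem to hide the reward. However, the baseline is fixed before the next state is drawn. It cannot cancel the effect of a lucky transition, which makes the learner repeat her mistake sooner. In this section the baseline need not converge.

### 5.1 Tabular policies

Fix a mistake $(s,a)$ that has been played $N$ times. Suppose that its $k$-th play occurred at visit $\tau_k$ to $s$, and set $L_k=(\log\tau_k)/K$ and $L_0=0$. Let $m=\lfloor\sqrt N\rfloor$ and split the first $m^2$ plays into $m$ consecutive blocks of size $m$. Let $Z_j(x)$ count the plays in block $j$ that lead to state $x$. Define
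$$\widetilde\Delta=\frac{L_{m^2}}{m^2},\quad D_j=L_{jm}-L_{(j-1)m}-m\widetilde\Delta,\quad\widetilde\beta(x)=-\frac{\sum_jD_jZ_j(x)}{\sum_jZ_j(x)},\quad\widetilde W=\frac{\sum_jD_j^2}{m^2}.\tag{4}$$
The targets of the last two statistics are
$$\beta(x)=\eta\big(V^*(x)-PV^*(s,a)\big),\qquad W=\eta^2\big(V^*(s)^2+\operatorname{Var}G^*(s,a)\big).$$

**Theorem 5.1.** *For every learner of Section 3, every $\varepsilon>0$ and every $x$ with $P(x|s,a)>0$, almost surely*
$$\widetilde\Delta-\Delta(s,a)=O(N^{-1/2+\varepsilon}),\qquad\widetilde\beta(x)-\beta(x)=O(N^{-1/4+\varepsilon}).$$
*If $b_t=0$, then also $\widetilde W-W=O(N^{-1/4+\varepsilon})$.*

Call two states *linked* if both can follow the same mistake. A *class* is a connected component of this relation.

**Corollary 5.2.** *Let $N$ be the smallest number of plays of any pair. The following holds with almost sure error $O(N^{-1/4+\varepsilon})$.*

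*(a) For any baseline, the observer recovers $\eta r_\Phi$ for some $\Phi$ that is constant on each class.*

*(b) If there is no baseline and rewards are deterministic and nonnegative, she recovers $\eta r$.*

Suppose that there is one initial state and each later layer is one class. Then (a) leaves one additive constant per layer, which changes no comparison of policies under any dynamics.

Conversely, suppose that $\Phi$ is constant on the support of every $P(\cdot|s,a)$. Shaping by $\Phi$ then subtracts exactly $\Phi(s_h)$ from $G_h$, so $(r_\Phi,b_t-\Phi)$ generates the same run as $(r,b_t)$. Part (a) is therefore exact whenever optimal actions create no further links. This holds, for example, when the supports do not depend on the action.

### 5.2 Log-linear policies

Now let $\pi_t(a|s)\propto\exp(\langle\theta_t,f(s,a)\rangle+\zeta_t(s,a))$, with $\theta_1=0$ and
$$\theta_{t+1}=\theta_t+\sum_hg_t(s_h)\Big(f(s_h,a_h)-\sum_a\pi_t(a|s_h)f(s_h,a)\Big).$$
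For a mistake $i=(s,a)$, put $u_i=f(s,a^*(s))-f(s,a)$. Assume that the constraints $\langle\theta,u_i\rangle\ge1$ are feasible. Let $\bar\theta$ be their minimum-norm solution and $I$ the set of active constraints, the *support vectors*. We assume that the $u_i$ with $i\in I$ are linearly independent and that $\bar\theta=\sum_{i\in I}\alpha_iu_i$ with all $\alpha_i>0$. This is the generic case [22].

**Theorem 5.3.** *Suppose that $\pi^*$ visits every state with positive probability. Almost surely on the event $\{\pi_t\to\pi^*\}$, a mistake is played infinitely often if and only if it belongs to $I$. For each $i\in I$, Theorem 5.1 holds on this event with $L_k=\alpha_i\log t_k$, where $t_k$ is the episode of the $k$-th play.*

The observer can compute $\alpha$ from $f$ and $\pi^*$. For a linear reward $r=\omega^\top\phi$, as in [17], the limits $\Delta$ and $\beta$ are linear forms in $\eta\omega$. Their coefficients can be estimated from transition frequencies. When these forms have full rank, least squares recovers $\eta\omega$ with error $O((\log t)^{-1/4+\varepsilon})$. Unlike the Jacobian, they need not vanish on shaping terms.

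## 6 Limits of learning from a learner

The first result shows that watching an agent improve is not enough in itself.

**Proposition 6.1.** *(a) A learner who follows the exact gradient, in any differentiable policy class, produces the same policies under $r$ and $r_\Phi$.*

*(b) Let a tabular learner follow the exact natural gradient, $\theta_{t+1}=\theta_t+\eta Q^{\pi_t}$, and show a fixed number of trajectories per update. Any two rewards with the same optimal policy give mutually absolutely continuous laws of the infinite run. Hence no feature of the reward beyond $\pi^*$ can be estimated consistently.*

The second shows that both exponents in Theorem 5.1 are optimal.

**Theorem 6.2.** *Let $\varepsilon>0$. No estimator of $\Delta(s,a)$ has almost sure error $o(N^{-1/2-\varepsilon})$ for all the MDPs and learners of Sections 2 and 3. No estimator of $\beta(x)$ has almost sure error $o(N^{-1/4-\varepsilon})$ for all of them.*

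The second bound uses the unknown offsets. A faster rate may be possible when the learner is fully specified.

## 7 Related Works

The ambiguity left by an expert is characterized in [5, 21]. Jacq et al. [12] recover the reward up to shaping from soft policy improvements. Ramponi et al. [17] introduced the gradient-based learner, and their error bound contains a term that vanishes only as the batch size grows. Our estimators are consistent with batches of size one. The linking relation of Section 5 is a variant of the decomposability condition of [8], where it is combined with a state-only reward.

The closest qualitative precedent is due to Giles and Chan [9]. They observed that a learner's reactions to random outcomes are informative. In simulations with a known learning algorithm, they distinguished four rewards that differ by shaping. They give no general identification theorem.

The closest theoretical work is by Guo et al. [11], who estimate bandit gaps at the optimal rate from one run of UCB or successive elimination. They take the best mean reward as known, and this is the quantity that Theorem 4.2 recovers. Our lower bound for gaps follows their change-of-measure idea. Petriconi et al. [16] recover a bandit learner's internal gaps while she is still exploring. Abdel Sadek et al. [1] prove impossibility results for general no-regret learners, and recover normalized action values from Boltzmann learners. Aubert et al. [2] show how little one run of Exp3 reveals about a constant learning rate. To our knowledge, no earlier theorem removes shaping from a single run in a single environment without restricting the form of the reward.

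Convergence of REINFORCE at any learning rate is due to Mei et al. [14] and Robertson et al. [19]. We adapt their approach because we need offsets and baselines. Theorem 5.3 adapts the max-margin analysis of Soudry et al. [22]. The principle behind (3) is that errors of order $o(\log n)$ cannot hide the step law of a random walk, which goes back to Bártfai [3] and to Erdős and Rényi [7]. Fourth-root rates are familiar from volatility estimation under measurement noise [10].

## 8 Conclusions

One run of a learner who samples her gradient determines her reward, including the part that experts and exact-gradient learners conceal. When transitions are sufficiently random, no baseline can hide more than harmless constants.

The guarantees are asymptotic, and information accumulates slowly. Mistake counts grow logarithmically in the number of visits, and more slowly still at states reached only through mistakes. Theorem 4.2 comes with no rate, and Theorem 5.3 is conditional on convergence. Tied optimal actions, varying learning rates and neural policies remain open.

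## Broader impact

Training logs can disclose a reward even after all reward values are removed. This may help to audit what an agent was trained to do. It also means that such logs should not be assumed to protect private preferences.

## A Proofs and derivations

### A.1 Preliminaries

Asymptotic statements hold almost surely, and their constants may depend on the run. Constants in moment bounds are deterministic. The *drift* of a process is the conditional mean of its increment. We use four standard facts.

**(P1)** For bounded adapted $z_n\ge0$, the sums $\sum z_n$ and $\sum\mathbb E[z_n|\text{past}]$ are finite on the same event. When they are infinite, the ratio of their partial sums tends to one [6].

**(P2)** A martingale with bounded increments and conditional variances at most $C\rho_n$ converges on $\{\sum\rho_n<\infty\}$. It is $o(\sum_{m\le n}\rho_m)$ otherwise [6].

**(P3)** A nonnegative adapted process converges on the event that the positive parts of its drifts are summable [18].

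**(P4)** For $q\ge2$, martingale differences $d_n$ and adapted $z_n\ge0$, we have [4]
$$\Big\|\sum d_n\Big\|_q\le C_q\Big(\Big\|\sum\mathbb E[d_n^2|\text{past}]\Big\|_{q/2}^{1/2}+\big\|\sup|d_n|\big\|_q\Big),$$
$$\Big\|\sum d_n\Big\|_q^2\le C_q\sum\|d_n\|_q^2,\qquad\Big\|\sum\mathbb E[z_n|\text{past}]\Big\|_q\le C_q\Big\|\sum z_n\Big\|_q.$$

### A.2 Proofs of Section 4

Fix a state $s$ that is visited infinitely often, and index time by its visits. Let $\mathcal F_n$ contain the whole history, including rewards, up to the $n$-th arrival. Write $\theta_n,p_n,A_n,g_n$ for the parameters, policy, action and signal at that visit. Write $*$ for $a^*(s)$ and $q_n(a)=\mathbb E[g_n|\mathcal F_n,A_n=a]$.

The coordinates of $\theta_n$ sum to zero, and $p_n(a)\asymp e^{\theta_n(a)}/\sum_{a'}e^{\theta_n(a')}$. For a set $U$ of actions, the increment of $\theta_n(U)=\sum_{a\in U}\theta_n(a)$ has conditional second moment at most $B^2p_n(U)(1-p_n(U))$. Its drift is
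$$\sum_{a\in U,\,a'\notin U}p_n(a)p_n(a')\big(q_n(a)-q_n(a')\big).\tag{5}$$

**Proof of Lemma 4.1.**

*Step 1: every pair is played infinitely often.* Suppose that $\sum p_n(a)<\infty$. The conditional mean absolute increment of $\theta_n(a)$ is at most $2Bp_n(a)$, so $\theta_n(a)$ is bounded by (P1).

For any other action $a'$, we have $p_n(a')\le Cp_n(a)$ whenever $\theta_n(a')\le\theta_n(a)$. By (P1), the total variation of $\theta_n(a')$ over these steps is finite. Hence every coordinate is bounded below. Since the coordinates sum to zero, all are bounded, which contradicts $p_n(a)\to0$.

So every action is played infinitely often at $s$. Forward induction over the layers extends this to every state.

*Step 2: convergence.* We use backward induction over the layers. If the policy converges to $\pi^*$ on later layers, then $q_n(*)-q_n(a)\to\Delta(s,a)$.

Let $\rho_n=p_n(*)(1-p_n(*))$ and $R_n=\sum_{m<n}\rho_m$. The log-odds of $p_n(*)$ have bounded increments. If $R_n$ were bounded, $p_n(*)$ would therefore tend to $0$ or $1$ at a summable rate, contradicting Step 1. Thus $R_n\to\infty$. By (5) and (P2), $\theta_n(*)\ge cR_n$ eventually, for some $c>0$.

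Call $a$ *negligible* if $\theta_n(*)-\theta_n(a)\to\infty$. Suppose that some mistake is not negligible. Let $U$ consist of the non-negligible mistakes whose gap is largest. Each action outside $U$ either has a smaller gap or has probability $o(p_n(*))$. So (5) is eventually at most $-c'p_n(U)(1-p_n(U))$ for some $c'>0$. By (P2), applied to each of the finitely many possible sets, $\theta_n(U)$ is bounded above. Hence some $a\in U$ satisfies $\theta_m(a)\le C$ for infinitely many $m$.

All actions with a larger gap are negligible, so the drift of $\theta_n(a)$ is at most $o(p_n(a))$. On steps with $\theta_n(a)\le\theta_n(*)$,
$$p_n(a)\le C\min\{p_n(*),1-p_n(*)\}\le2C\rho_n.$$
By (P2), these steps raise $\theta(a)$ by at most $o(R_n)$ over any interval $[m,n)$, uniformly in $m$. Start from a late $m$ with $\theta_m(a)\le C$. Induction on $n$ gives $\theta_n(a)\le C+o(R_n)\le\theta_n(*)/2$ for all $n\ge m$. So $a$ is negligible, a contradiction. Therefore $p_n(*)\to1$.

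*Step 3: regularity of $y_n$.* Fix a mistake $a$ and put $\Delta=\Delta(s,a)$ and $\Lambda_n=\sum_{m<n}p_m(a)$. The drift of $y_n$ is $(\Delta+o(1))p_n(a)$. By (P1) and (P2),
$$y_n\sim\Delta\Lambda_n\sim\Delta N_n.\tag{6}$$

Let $\mathcal M_n$ be the martingale part of $y_n$. For $\lambda>0$ and $c_\lambda=\lambda^2B^2e^{2B\lambda}$, both processes $\exp(\pm\lambda\mathcal M_n-c_\lambda\Lambda_n)$ are supermartingales. Restart them from value one when $\Lambda$ first reaches the integer $i$. By the maximal inequality, each exceeds $i^2$ with probability at most $i^{-2}$. Borel–Cantelli, used with $i=\lfloor\Lambda_m\rfloor$, gives for all $m\le n$
$$|\mathcal M_n-\mathcal M_m|\le\frac{c_\lambda}\lambda(\Lambda_n-\Lambda_m)+\frac4\lambda\log(2+\Lambda_m)+C_\lambda.$$
Taking $\lambda$ small yields
$$y_n-y_m\ge\tfrac\Delta2(\Lambda_n-\Lambda_m)-C\log(2+\Lambda_n)\qquad(m\le n).\tag{7}$$
Taking $\lambda$ arbitrarily large yields
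$$\max\{|y_j-y_m|:\ m\le j\le n,\ \Lambda_j-\Lambda_m\le2\}=o(\log\Lambda_n).\tag{8}$$

*Step 4: a common clock.* Define $\sigma_n=\sum_{m<n}\prod_{a'}p_m(a')^{1/K}$. Since the parameters sum to zero,
$$\sigma_{m+1}-\sigma_m\asymp p_m(a')e^{-\theta_m(a')}\quad\text{for every action }a'.\tag{9}$$
In particular, $\sigma_n\asymp\sum_{m<n}p_m(a)e^{y_m}$. Let $\bar y_n=\max_{m\le n}y_m$.

Consider the steps that precede the maximizer by at most two units of $\Lambda$. Their weights $p_m(a)$ sum to at least one, so (8) gives $\log\sigma_n\ge\bar y_n-o(\log\Lambda_n)$.

For the reverse bound, take $C'$ large. The steps with $\Lambda_n-\Lambda_m\le C'\log\Lambda_n$ contribute at most $C'e^{\bar y_n}\log\Lambda_n$. By (7), the other steps have $y_m\le y_n-\log\Lambda_n$, so they contribute at most $e^{\bar y_n}$.

Thus $\log\sigma_n=\bar y_n+o(\log\Lambda_n)$, and (6) gives $\Lambda_n\asymp\log\sigma_n$. Put $\ell_n=\log\log\sigma_n$. Using (7) once more, every mistake at $s$ satisfies
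$$\bar y_n=\log\sigma_n+o(\ell_n),\qquad y_n=\log\sigma_n+O(\ell_n).\tag{10}$$

*Step 5: comparison with the visit count.* For $m\le n$, (10) gives $\theta_m(*)\le(K-1)\log\sigma_n+o(\ell_n)$. Summing (9) for $a'=*$ yields $n\le\sigma_n^Ke^{o(\ell_n)}$.

Conversely, let $m$ be the last index with $\sigma_m\le\sigma_n/2$. By (10), $y_n-y_m=O(\ell_n)$. By (7), $\Lambda_n-\Lambda_m=O(\ell_n)$ for every mistake. Hölder's inequality gives
$$\frac{\sigma_n}2\le\prod_{a'}\Big(\sum_{j=m}^{n-1}p_j(a')\Big)^{1/K}\le n^{1/K}\,O(\ell_n).$$
Hence $\log\sigma_n=(\log n)/K+o(\log\log n)$. The three displayed claims of the lemma follow from (10) and (6). Finally, $e^{\theta_n(a)-\theta_n(*)}=n^{-1+o(1)}$. This proves the last claim, because $\theta(s,\cdot)$ is constant between visits and the offsets are bounded. ∎

**Proof of Theorem 4.2.** Fix a mistake $(s,a)$. Let $v=\eta(V^*(s)-b(s))$ and let $\nu$ be the law of $\eta(G^*(s,a)-b(s))$, whose mean is $v-\Delta$. By Lemma 4.1, $q_n(*)\to v$, and the conditional law of $g_n$ given $\mathcal F_n$ and $A_n=a$ converges to $\nu$.

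*Step 1: exponential moments of one step.* We have $y_{n+1}-y_n=-g_n(\mathbf 1\{A_n=a\}-p_n(a))$. Separating the case $A_n=a$ and expanding the other case to first order in $p_n(a)$ gives
$$\mathbb E\big[e^{-\lambda(y_{n+1}-y_n)+\mu\mathbf 1\{A_n=a\}}\,\big|\,\mathcal F_n\big]=1+p_n(a)\Gamma_n(\lambda,\mu),\tag{11}$$
where
$$\Gamma_n(\lambda,\mu)\to\Gamma(\lambda,\mu):=e^\mu M_\nu(\lambda)-1-v\lambda.$$
The function $\Gamma$ is jointly convex and vanishes at the origin.

Let $\lambda_0=\Delta/(2B^2)\le1/B\le1/2$, and fix $0<\mu\le\Delta^2/(50B^2)\le0.08$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$\Gamma(\lambda_0,2\mu)\le-\frac{\Delta^2}{4B^2}+e(e^{2\mu}-1)\le-\frac{\Delta^2}{4B^2}+6\mu<0.$$
By convexity, $\Gamma(\lambda_0/2,\mu)<0<\Gamma(0,\mu)$. So $\Gamma(\cdot,\mu)$ has a unique root $\psi(\mu)$ in $(0,\lambda_0/2)$, where it changes sign from positive to negative.

*Step 2: $\widehat\psi_J(\mu)\to\psi(\mu)$.* Choose $0<\lambda_-<\psi(\mu)<\lambda_+<\lambda_0/2$. Call $n$ *regular* if
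$$\Gamma_n(\lambda_-,\mu)\ge0,\qquad\Gamma_n(\lambda_+,\mu)\le0,\qquad\Gamma_n(\lambda_0,2\mu)\le0.$$
Regularity is $\mathcal F_n$-measurable, and all large $n$ are regular.

Let $w=\log J$ and $0<\varepsilon<1/4$. Let $T(u)$ be the first $n$ with $y_n\ge u$, and note that the overshoot is at most $B$. For $J\le j<2J$, define the inner and outer windows
$$\big[T((j+\varepsilon)w),\,T((j+1-\varepsilon)w)\big),\qquad\big[T((j-\varepsilon)w),\,T((j+1+\varepsilon)w)\big).$$
At $n=J^{Kj}$, Lemma 4.1 gives $\bar y_n=jw+o(w)$, uniformly in $J\le j\le2J$. For large $J$, the window defining $C_j$ therefore contains the inner window and is contained in the outer one.

For a window starting at $S$, let $S'$ be its end or its first irregular time, whichever comes first. Set
$$Y_j(\lambda,\mu)=\exp\big(-\lambda(y_{S'}-y_S)+\mu(N_{S'}-N_S)\big).$$
For large $J$, no window is stopped early.

On outer windows, (11) and optional stopping give $\mathbb EY_j(\lambda_+,\mu)\le1$. By Markov's inequality and Borel–Cantelli along powers of two, $J^{-1}\sum_jY_j(\lambda_+,\mu)\le J^\varepsilon$ eventually. Thus
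$$\frac1J\sum_je^{\mu C_j}\le J^\varepsilon e^{\lambda_+((1+2\varepsilon)w+B)}.\tag{12}$$

On inner windows, $y_n-y_S\le w+B$ throughout. Therefore
$$Y_j(\lambda_-,\mu)^2\le e^{\lambda_0(w+B)}Y_j(\lambda_0,2\mu),$$
and the same holds at all earlier times in the window. The right side has expectation at most $e\sqrt J$. So the submartingale ending at $Y_j(\lambda_-,\mu)$ is bounded in $L^2$, and optional stopping gives $\mathbb E[Y_j(\lambda_-,\mu)|\mathcal F_S]\ge1$.

The inner windows are disjoint, so the conditionally centered $Y_j$ are orthogonal. Chebyshev's inequality gives
$$\mathbb P\Big(\frac1J\sum_jY_j(\lambda_-,\mu)<\frac12\Big)\le\frac{4e}{\sqrt J}.$$
This is summable along powers of two. Hence, eventually,
$$\frac1J\sum_je^{\mu C_j}\ge\frac12e^{\lambda_-((1-2\varepsilon)w-B)}.\tag{13}$$
Letting $\varepsilon\to0$ and $\lambda_\pm\to\psi(\mu)$ in (12) and (13) proves the claim.

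*Step 3: inversion.* By Lemma 4.1, $\widehat\Delta\to\Delta$. The criterion of Algorithm 1 therefore eventually uses only values $\mu=1/i$ covered by Step 2, and it includes all $i\ge200B^2/\Delta^2$. By dominated convergence, its value at $(v,\nu)$ tends to zero.

The parameter set is compact under weak convergence. Any limit point $(v',\nu')$ of the minimizers satisfies $e^{1/i}M_{\nu'}(\psi(1/i))=1+v'\psi(1/i)$ for all large $i$. So does $(v,\nu)$. Hence
$$(1+v\lambda)M_{\nu'}(\lambda)=(1+v'\lambda)M_\nu(\lambda)\tag{14}$$
at $\lambda=\psi(1/i)$. These points are bounded. They are also distinct, since $\Gamma$ is strictly increasing in $\mu$. Both sides of (14) are entire, so (14) holds for every $\lambda$.

If $v\ne0$, substitute $\lambda=-1/v$. Since $M_\nu$ is positive on the real line, $v'=v$. The same argument applies if $v'\ne0$, and otherwise both are zero. Thus $v'=v$, and (14) gives $\nu'=\nu$.

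We have shown that $\hat v\to\eta(V^*-b)$ and $\hat\nu\to\nu$. Since every pair is played infinitely often, $\widehat P\to P$. Equation (2) completes the proof. ∎

### A.3 Proofs of Section 5

We now index time by episodes, and $\mathcal F_t$ is the history before episode $t$. Fix a mistake $(s,a)$. Let $p_t$ be the conditional probability that episode $t$ plays it, and let $\Lambda_t=\sum_{t'<t}p_{t'}$. Let $N_t$ count its plays before episode $t$, and let $t_k$ be the episode of its $k$-th play, with $t_0=0$.

In both policy classes, define $y_1=0$ and
$$y_{t+1}-y_t=-\mathbf 1\{s\text{ visited}\}\,g_t(s)\big(\mathbf 1\{(s,a)\text{ played}\}-\pi_t(a|s)\big).$$
Let $e_t=\sum_x(1-\pi_t(a^*(x)|x))$. The sum runs over $s$, the successors of $(s,a)$, and all states reachable from these under $\pi^*$.

**Lemma A.1.** *Consider an event on which $\pi_t\to\pi^*$, $N_t\to\infty$ and, for every $\varepsilon>0$,*
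$$y_{t_k+1}=L_k+O(k^\varepsilon),\qquad e_t=O(N_t^{-1+\varepsilon}).$$
*The conclusions of Theorem 5.1 hold almost surely on this event.*

*Proof.* Write $P_x=P(x|s,a)$ and define
$$\chi_t=y_{t+1}-y_t-\Delta\,(N_{t+1}-N_t),\qquad\xi_t=(N_{t+1}-N_t)\big(\mathbf 1\{x\text{ visited}\}-P_x\big).$$
Then $\mathbb E[\xi_t|\mathcal F_t]=0$. The baseline cancels in the following two conditional means:
$$\mathbb E[\chi_t|\mathcal F_t]=p_t\big(\eta(V^{\pi_t}(s)-Q^{\pi_t}(s,a))-\Delta\big),$$
$$\mathbb E[\chi_t\xi_t|\mathcal F_t]=-p_t(1-\pi_t(a|s))\,P_x\,\eta\big(V^{\pi_t}(x)-PV^{\pi_t}(s,a)\big).$$
Couple $\pi_t$ with $\pi^*$ until their first disagreement. This shows that the first mean is $O(p_te_t)$ and the second is $-p_tP_x\beta(x)+O(p_te_t)$. When $b_t=0$, the same coupling gives
$$\operatorname{Var}(\chi_t|\mathcal F_t)=p_t\,\mathbb E\big(\eta G^*(s,a)+\Delta\big)^2+O(p_te_t)=p_tW+O(p_te_t).$$
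Since $N_t\sim\Lambda_t$, the errors satisfy $\sum_{t'<t}p_{t'}e_{t'}=O(\Lambda_t^\varepsilon)$ on the event.

Let $X$ and $\Xi$ be the martingales with increments $\chi_t-\mathbb E[\chi_t|\mathcal F_t]$ and $\xi_t$. Their increments are bounded and have conditional variances at most $Cp_t$, on or off the event. The same holds for $N-\Lambda$.

Let a superscript $j$ denote the increment over the episodes in $(t_{(j-1)m},t_{jm}]$. This interval contains at most $m$ plays. By (P4), for every $q\ge2$,
$$\|\Lambda^j\|_q\le C_qm,\qquad\|X^j\|_q+\|\Xi^j\|_q+\|(N-\Lambda)^j\|_q\le C_q\sqrt m.$$
With $\langle\cdot,\cdot\rangle$ the predictable covariation, the variables $X^j\Xi^j-\langle X,\Xi\rangle^j$ are martingale differences in $j$. Their $L^q$ norms are at most $C_qm$. Apply (P4) again, then Markov's inequality with large $q$ and Borel–Cantelli in $m$. For sums and maxima over $j\le m$, we obtain
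$$\max_j(|X^j|+|\Xi^j|)=O(m^{1/2+\varepsilon}),\qquad\Big|\sum X^j\Big|+\Big|\sum\Xi^j\Big|+\Big|\sum(N-\Lambda)^j\Big|=O(m^{1+\varepsilon}),$$
$$\sum\big(X^j\Xi^j-\langle X,\Xi\rangle^j\big)=O(m^{3/2+\varepsilon}).$$
The last bound also holds with $X$ in place of $\Xi$.

On the event, $L_k-k\Delta=X_{t_k+1}+O(k^\varepsilon)$. Hence $\widetilde\Delta-\Delta=O(m^{-1+\varepsilon})$, and $D_j=X^j+O(m^\varepsilon)$ uniformly in $j$. Since $\sum D_j=0$ and $Z_j(x)=mP_x+\Xi^j$,
$$\sum D_jZ_j(x)=\sum X^j\Xi^j+O(m^{3/2+2\varepsilon})=-m^2P_x\beta(x)+O(m^{3/2+2\varepsilon}).$$
Also $\sum Z_j(x)=m^2P_x+O(m^{1+\varepsilon})$. When $b_t=0$, the same computation gives $\sum D_j^2=m^2W+O(m^{3/2+2\varepsilon})$. The result follows from $m\asymp\sqrt N$. ∎

**Proof of Theorem 5.1.** Lemma 4.1 gives $k\asymp\log\tau_k$ and $y_{t_k+1}=L_k+O(\log k)$. Since $\pi_t\to\pi^*$, each state in the definition of $e_t$ is eventually visited with conditional probability at least $cp_t$. By (P1), it has eventually been visited at least $cN_t/2$ times. The last claim of Lemma 4.1 now gives $e_t=O(N_t^{-1+\varepsilon})$, and Lemma A.1 applies. ∎

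**Proof of Corollary 5.2.** The optimal policy and the links are eventually known, and $\widehat P-P=O(N^{-1/2+\varepsilon})$.

(a) For successors $x,x'$ of one mistake, $\beta(x)-\beta(x')=\eta(V^*(x)-V^*(x'))$. Sum these estimates along a spanning tree of each class. This estimates $\eta(V^*-\Phi)$, where $\Phi$ equals $V^*$ at the root of the class. Apply (2).

(b) Use backward induction over the layers. Since rewards are deterministic, $\eta^2\operatorname{Var}G^*(s,a)$ is a polynomial in $P$ and the values of $\eta r$ on later layers. For a mistake $(s,a)$ we have $V^*(s)>Q^*(s,a)\ge0$. Therefore
$$\eta V^*(s)=\sqrt{W-\eta^2\operatorname{Var}G^*(s,a)},$$
and the square root is smooth at this point. Substitute the estimates and apply (2) with $\Phi=0$. ∎

**Proof of Theorem 5.3.** Write $y_t(i)$ and $p_t(i)$ for the quantities attached to mistake $i$. The update gives $\theta_t=\sum_iy_t(i)u_i$. Put
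$$\rho_t=\theta_t-\bar\theta\log t,\qquad z_i=\langle\rho_t,u_i\rangle,\qquad\gamma_i=\langle\bar\theta,u_i\rangle.$$
Thus $\gamma_i=1$ on $I$ and $\gamma_i>1$ elsewhere. On $\{\pi_t\to\pi^*\}$ we have $p_t(i)\asymp t^{-\gamma_i}e^{-z_i}$. The drift of $y_t(i)$ is $p_t(i)\Delta_t(i)$ with $\Delta_t(i)\to\Delta(i)>0$, and its increment has conditional second moment at most $B^2p_t(i)$.

For an integer $q\ge1$, let $F_t=(1+\|\rho_t\|^2)^q$. The increments of $\rho_t$ are bounded. By Taylor's formula, the drift of $F_t$ is at most $(1+\|\rho_t\|^2)^{q-1}$ times
$$\sum_ip_t(i)\big(2q\Delta_t(i)z_i+C\big)-2q\log(1+1/t)\sum_{i\in I}\alpha_iz_i+Ct^{-2}.$$
For $i\notin I$, the contribution is eventually at most $C/t$, because $e^{-z}(cz+C)$ is bounded above. For $i\in I$, it has the form $t^{-1}[c_1e^{-z_i}(c_2z_i+C)-c_3z_i]$, with $c_1,c_2,c_3$ eventually in a compact subset of $(0,\infty)$. This is at most $(C-c|z_i|)/t$. Hence, eventually,
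$$\mathbb E[F_{t+1}-F_t|\mathcal F_t]\le\frac{(1+\|\rho_t\|^2)^{q-1}}t\Big(C-c\sum_{i\in I}|z_i|\Big).\tag{15}$$

First take $q=1$, so that the drift is at most $C/t$. Applying (P3) to $F_t/(\log t)^{3/2}$ gives $\|\rho_t\|=O((\log t)^{3/4})$. Therefore $p_t(i)=t^{-\gamma_i+o(1)}$. For $i\notin I$ this is summable, so $i$ is played finitely often and $y_t(i)$ converges.

It follows that
$$\rho_t=\sum_{i\in I}\big(y_t(i)-\alpha_i\log t\big)u_i+O(1),\qquad\text{and so}\qquad\sum_{i\in I}|z_i|\ge c\|\rho_t\|-C.$$
Now (15) is at most $C_q/t$ for every $q$, and (P3) gives $\|\rho_t\|=O((\log t)^{3/(4q)})$. By linear independence, $y_t(i)=\alpha_i\log t+O((\log t)^\varepsilon)$ for $i\in I$ and every $\varepsilon>0$.

In particular $y_t(i)\to\infty$, which forces $\sum_tp_t(i)=\infty$. As in (6), $N_t(i)\sim\alpha_i\log t/\Delta(i)$. Since also $e_t\le t^{-1+o(1)}$, Lemma A.1 applies. ∎

### A.4 Proofs of Section 6

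**Proof of Proposition 6.1.** (a) Shaping changes the expected return of every policy by the same constant, $-\mathbb E\Phi(s_1)$. So it leaves the gradient unchanged.

(b) By backward induction, $Q^{\pi_t}\to Q^*$ and the logit differences in favor of $a^*$ grow linearly. Mistake probabilities are therefore summable. Under either reward the policies form a deterministic sequence, so the law of the run is a product measure.

Corresponding factors of the two measures are equivalent. Their total variation distances are summable, because both are within a summable distance of the law under $\pi^*$. Their squared Hellinger distances are then summable too. By Kakutani's theorem [13], equivalence of the factors and this summability imply equivalence of the products. ∎

**Proof of Theorem 6.2.**

*The instances.* Take $H=K=2$, $\eta=1$ and one initial state $s$. Action $*$ pays $0$ and leads to $x_0$. Action $a$ leads to $x_+$ or $x_-$ with equal probability. It pays $-3$ plus a noise with density $\cos^2(\pi z/2)$ on $[-1,1]$.

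In the second layer the two actions pay $0$ and $1$, and both are shifted by $\pm\delta$ at $x_\pm$. Thus $\beta(x_+)=\delta$. The baseline is $\pm\delta$ at $x_\pm$ and zero elsewhere, so second-layer updates do not involve $\delta$.

For digits $\omega_i\in\{0,1\}$, set
$$\delta=\sum_{i\ge i_0}\omega_i\delta_i,\qquad\delta_i=2^{-i(1/4+\varepsilon)},\qquad\kappa_i=2^{-i(1/2+\varepsilon)},$$
where $i_0\ge2$ is chosen so that $\sum_{i\ge i_0}\delta_i\le1$.

*The offsets.* At the $k$-th play of $a$, let $R_k$ be the first reward, $\xi_k=\pm1$ the sign of the next state, and $w_k=1-\pi(a|s)$. Define $z_1^i=0$ and
$$z_{k+1}^i=(1-\kappa_i)z_k^i+\delta_iw_k\xi_k.$$
Let $\bar z_k^i$ be $z_k^i$ truncated to $[-i^{-2},i^{-2}]$. After play $k-1$ and up to play $k$, the learner uses
$$\zeta(s,a)=-\zeta(s,*)=-\sum_i\omega_i\bar z_k^i.$$
These offsets are bounded by one, and all other offsets are zero. Returns after $a$ are nonpositive and returns after $*$ are nonnegative. Hence $\theta(s,a)\le0$ always, and $w_k\ge1/(1+e^2)>1/9$.

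*Changing one digit.* Fix all digits except $\omega_i$, and observe the run through play $N=2^i$. The policy at $s$ is determined by $\theta(s,a)+\zeta(s,a)$. At play $k$, setting $\omega_i=1$ adds
$$\delta_iw_k\xi_k-\bar z_{k+1}^i+\bar z_k^i$$
to the increment of this quantity. As long as $z^i$ is not truncated, this term equals $\kappa_iz_k^i$. By Azuma's inequality and a union bound, truncation occurs by play $N$ with probability at most
$$2N\exp\Big(-\frac{\kappa_i}{2i^4\delta_i^2}\Big)=2^{i+1}\exp\Big(-\frac{2^{i\varepsilon}}{2i^4}\Big)\to0.$$
Outside this event, the run with $\omega_i=1$ coincides with a modified run with $\omega_i=0$. In the modified run, each $R_k$ is shifted by the predictable amount $\kappa_i\bar z_k^i/\max\{w_k,1/9\}$, which is at most $9\kappa_i$ in absolute value.

Condition on the independent random variables that drive action sampling and transitions. The modified and unmodified runs are then the same function of the $N$ rewards they receive. The square root of the noise density is Lipschitz with compact support. Each reward therefore has conditional Hellinger affinity at least $1-C\kappa_i^2$ between the two runs. Integrating the rewards in reverse order shows that their joint affinity $\mathcal A$ is at least $(1-C\kappa_i^2)^N$. The total variation distance is at most $\sqrt{1-\mathcal A^2}$ [23], which is $O(\sqrt N\kappa_i)=O(2^{-i\varepsilon})$.

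So the laws for $\omega_i=0$ and $\omega_i=1$ are at total variation distance $o(1)$, uniformly in the other digits.

*Conclusion.* Draw the digits independently and uniformly. At play $2^i$, any estimator is strictly within $\delta_i/2$ of $\delta$ with probability at most $1/2+o(1)$. If its error were $o(N^{-1/4-\varepsilon})$ almost surely for every digit sequence, this probability would tend to one by dominated convergence. This proves the claim for $\beta$.

For $\Delta$, take $\delta=0$ and no offsets, and subtract $\sum_i\omega_i\kappa_i$ from the reward of $(s,a)$. Changing digit $i$ moves the gap and each $R_k$ by $\kappa_i=N^{-1/2-\varepsilon}$. The same affinity bound and the same concluding argument apply. ∎
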